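\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\one}{\mathbf{1}}

\title{A Dichotomy for Online Prediction with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which kinds of constraints allow a polynomial-time forecaster to compete with the best labeling that satisfies them. The classification covers every finite constraint language, on any finite domain, that can fix the values of variables. Let $n$ be the size of the instance and let the benchmark contain at most $2^d$ labelings. If the language can simulate an AND gate or addition in a finite abelian group, then efficient forecasters suffer regret linear in the horizon $T$ even for $d=T^{\varepsilon}$, assuming local pseudorandom generators exist. For every other language we give a polynomial-time forecaster with regret $(d\log n)^{O(1)}\sqrt T$ against adversarial items and labels. The upper bound is unconditional and involves no integrality gap. It follows from a structure theorem: every benchmark labeling is a linear combination, with small coefficients, of sets from a dictionary computable in polynomial time. For Boolean languages we also allow any number of violated constraints and match the exponential weights bound up to logarithmic factors. All the upper bounds extend to constraints that evolve according to a known random process.
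\end{abstract}

\section{Introduction}

Suppose that the members of a network have hidden binary attributes, and that we know some rules relating them. Members arrive one at a time, and we must guess an attribute of each before it is revealed. The rules may describe the data imperfectly, so we aim to make nearly as few mistakes as the best labeling that obeys them. Consider three kinds of rules:
\[
\text{``$u$ or not $v$'' (any two literals)},\qquad \text{``$u$ and $v$ imply $w$''},\qquad \text{``$u+v+w$ is even''}.
\]
From the offline point of view they look alike. Satisfiability is easy for each kind, and fitting a solution to noisy labels is NP-hard. They also look alike statistically: if the rules permit $2^d$ labelings, exponential weights has regret $O(\sqrt{dT})$ over $T$ rounds. That method keeps $2^d$ weights, however. For which rules can a polynomial-time forecaster come close to it?

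Rakhlin and Sridharan \cite{RS15} introduced prediction against benchmarks defined by general constraints. They replaced the benchmark with a level of the Lasserre hierarchy and bounded the regret through an integrality gap. This gives a sufficient condition for efficient prediction, to be checked anew for each type of constraint. A large gap does not show that prediction is hard, because a forecaster never has to output a feasible labeling.

We give a necessary and sufficient condition. Call a constraint language \emph{gate-free} if its gadgets can compute neither AND nor addition in a finite abelian group. Every gate-free language admits an efficient forecaster with regret $(d\log n)^{O(1)}\sqrt T$. Under a standard cryptographic assumption, no language with a gate admits even $\mathrm{poly}(d,\log n)\,T^{0.99}$. Thus the first kind of rule above is easy and the other two are hard. The main work is on the easy side. There we know only that certain gadgets do not exist and that the benchmark is small, and from this we must extract an algorithm.

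Efficient forecasters for NP-hard benchmarks are known for particular classes, including cuts and rankings \cite{HKS12} and pairwise functions of unconstrained labels \cite{Chr14,ACLR15}. Their regret grows polynomially with the number of variables, which can be exponentially larger than $d$. For undirected cut constraints, good bounds come from replacing the graph with a path \cite{HLP08,CGVZ13}. Efficient agnostic learning is also known to be equivalent to a form of refutation \cite{KL18}, though this does not identify the classes for which either is possible.

The closest classification results concern the transposed problem, where the constraints are unknown and must be learned from correctly classified assignments \cite{IMMVW10,CV19}. That problem has a different boundary: for instance, linear equations are easy. Our boundary is the condition known in universal algebra as congruence join-semidistributivity. It appears as a necessary condition for solvability in linear Datalog \cite{LT09} and for robust satisfiability with polynomial loss \cite{DKKMMO19}.

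The proofs borrow several tools. From tame congruence theory \cite{HM88} we take two-element lattices and minimal retractions. From the theory of spanning paths with few crossings \cite{CW89} we take reweighting, and from \cite{Hau95} the counting of cube edges by symmetry. The lower bound adapts the use of local generators in \cite{DV21}, where agnostic learning of conjunctions and parities is shown to be hard.

Section~\ref{sec:setting} defines the problem and Section~\ref{sec:gates} states the dichotomy (Theorem~\ref{thm:main}). Section~\ref{sec:predict} reduces its positive half to a structure theorem (Theorem~\ref{thm:dict}), which is proved in Section~\ref{sec:build}. If the benchmark may violate $K$ constraints, this general method pays a factor $n^K$ in time. Section~\ref{sec:flow} removes that factor for Boolean languages and sharpens the regret (Theorem~\ref{thm:bool}). Section~\ref{sec:examples} contains examples and Section~\ref{sec:lower} the lower bound.

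\paragraph{Notation} We write $[m]=\{1,\dots,m\}$ and take $\log$ to base two. Functions act on vectors coordinatewise. Constants in $O(\cdot)$, including exponents, may depend on the fixed parameters $\Gamma,r,\kappa$ introduced next.

\section{Setting}\label{sec:setting}

A \emph{constraint language} $\Gamma$ is a finite set of relations on a finite domain $D$. We assume throughout that $\Gamma$ contains every singleton $\{a\}$, so that variables can be fixed. We also fix an arity $r$ and a number of labels $\kappa$.

An \emph{instance} consists of variables $\V$, constraints that apply relations of $\Gamma$ to tuples of variables, and a set $X$ of \emph{items}. An item $x$ has a tuple $v_x\in\V^r$ and a \emph{read-out} $\psi_x:D^r\to[\kappa]$. Let $n\ge4$ bound the total number of variables, constraints and items. An assignment $\sigma\in D^{\V}$ gives the labeling $x\mapsto\psi_x(\sigma(v_x))$. The benchmark $\F_K$ is the set of labelings given by assignments that violate at most $K$ constraints. We assume that it is nonempty.

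\begin{example}
If each item is a variable and its label is the value of that variable, we call the items \emph{plain}. Node classification is of this form. With $r=2$ one can ask instead whether two nodes lie in the same community. Variables that occur in no item are latent, and different assignments with the same labeling are counted once in $\F_K$.
\end{example}

The forecaster is given the instance. In round $t=1,\dots,T$ an adversary chooses $x_t\in X$ and $y_t\in[\kappa]$. The forecaster sees $x_t$, makes a randomized prediction $\hat y_t$, and then sees $y_t$. Its regret is
\[
\Reg=\sum_{t=1}^T\one\{\hat y_t\ne y_t\}-\min_{f\in\F_K}\sum_{t=1}^T\one\{f(x_t)\ne y_t\}.
\]

In the \emph{evolving model} of \cite{RS15}, the constraints and the items $x_t$ are instead revealed gradually by a random process whose conditional laws the forecaster can sample. Labels remain adversarial, but cannot depend on the future of the process. The benchmark is defined by the final instance. In this model, hypotheses on the instance are required of every realization. We use the following result as a black box.

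\begin{proposition}[{\cite[Lemmas 1 and 2]{RS15}}]\label{prop:playout}
For each realization let $\M$ be a set of $T\times\kappa$ row-stochastic matrices that contains $(\one\{f(x_t)=a\})_{t,a}$ for every $f\in\F_K$. There is a forecaster for the evolving model that in each round samples one future and maximizes $\kappa$ linear functions over the corresponding $\M$, and that satisfies
\[
\E\,\Reg\le2\,\E\sup_{M\in\M}\sum_{t,a}\epsilon_{t,a}M_{t,a},
\]
where the $\epsilon_{t,a}$ are independent uniform signs.
\end{proposition}

Our constructions of $\M$ are randomized, always correct, and efficient in expectation. We fix their random tape in advance, so that $\M$ is a function of the realization.

\section{Gates and the Dichotomy}\label{sec:gates}

A relation is \emph{definable} from $\Gamma$ if it can be written using relations of $\Gamma$, equality, conjunction and existential quantifiers.

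\begin{definition}
Let $(H,\circ)$ be either $(\{0,1\},\wedge)$ or a nontrivial finite abelian group. The language $\Gamma$ \emph{has a gate} if, for some such $H$, some $D'\subseteq D$ and some surjection $\pi:D'\to H$, the relation
\[
\{(a,b,c)\in (D')^3:\ \pi(a)\circ\pi(b)=\pi(c)\}
\]
is definable from $\Gamma$. Otherwise $\Gamma$ is \emph{gate-free}.
\end{definition}

The lower bound uses the main assumption of \cite{DV21}, on Goldreich's generator.

\begin{assumption}\label{ass:prg}
For every $s>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $T=m^s$, let $S_1,\dots,S_T$ be independent uniform $k$-tuples of distinct elements of $[m]$, and let $z\in\{0,1\}^m$ be uniform. Given the tuples, no probabilistic polynomial-time algorithm distinguishes $(P(z_{S_t}))_{t\le T}$ from uniform bits with advantage above $1/3$.
\end{assumption}

\begin{theorem}\label{thm:main}
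Let $\Gamma$ be a constraint language.
\begin{enumerate}
\item[(a)] Suppose $\Gamma$ is gate-free. For all $r,\kappa$ there is a forecaster that, given $K$ and an integer $d\ge\max\{2,\log|\F_K|\}$, runs in expected time $n^K(nT)^{O(1)}$ and satisfies
\[
\E\,\Reg\le(d\log n)^{O(1)}\sqrt{(K+1)T}.
\]
The same holds in the evolving model.
\item[(b)] Suppose $\Gamma$ has a gate and Assumption~\ref{ass:prg} holds. For every $\varepsilon>0$ there is $\gamma>0$ such that no polynomial-time forecaster has $\E\,\Reg\le\gamma T$ for all large $T$ and all instances with $n=O_\varepsilon(T)$ and $\log|\F_0|\le T^\varepsilon$. This holds for $K=0$, $r=1$, $\kappa=2$, with each item presented once in an order known in advance.
\end{enumerate}
\end{theorem}

We now collect the algebra needed for part (a). A \emph{polymorphism} is an operation on $D$ that, applied coordinatewise, preserves every relation of $\Gamma$. It therefore maps solutions of an instance to solutions. Since $\Gamma$ contains the singletons, polymorphisms are idempotent: they send $(a,\dots,a)$ to $a$. Let $A$ be a finite power of $D$. A \emph{subalgebra} of $A$ is a nonempty subset closed under polymorphisms. For a subalgebra $C$, a \emph{$C$-polynomial} is an operation on $A$ obtained from a polymorphism by fixing some arguments to elements of $C$. These operations are closed under composition and preserve $C$.

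We use three published results. They refer to the five \emph{types} of tame congruence theory, whose definitions will not be needed.

\begin{enumerate}
\item[(F1)] If the variety generated by a finite idempotent algebra admits type 1, 2 or 5, then some quotient of a subalgebra is a nontrivial affine algebra or is term equivalent to a two-element set or semilattice \cite{Val09,Sze92}; see also \cite{LT09}.
\item[(F2)] Let $\theta$ be a maximal congruence of a finite algebra $B$, with the quotient $(\theta,B^2)$ of type 3 or 4. Then there are elements $0,1$ in different $\theta$-classes and binary polynomials that act on $\{0,1\}$ as $\wedge$ and $\vee$. Any two elements in different $\theta$-classes are separated by a unary polynomial $B\to\{0,1\}$ \cite[Theorem 2.8 and Lemma 4.17]{HM88}.
\item[(F3)] If the variety generated by the polymorphism algebra of $\Gamma$ omits types 1 and 2, then instances over $\Gamma$ can be solved in polynomial time \cite{BK14}.
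\end{enumerate}

In each case of (F1) the quotient preserves the graph of $+$ or of $\wedge$. Relations preserved by all polymorphisms are definable \cite{Gei68}, so this gives a gate. Hence only types 3 and 4 occur for a gate-free language, and both (F2) and (F3) apply.

\begin{lemma}\label{lem:tests}
Let $\Gamma$ be gate-free, let $\psi$ be a function on $A$, and let $B$ be a subalgebra on which $\psi$ is not constant. Then $B$ has a partition into proper subalgebras, called \emph{blocks}, and elements $0,1$, such that:
\begin{enumerate}
\item[(i)] some $B$-polynomials $\wedge,\vee$ act on $\{0,1\}$ as the lattice operations;
\item[(ii)] there are unary $B$-polynomials mapping $B$ into $\{0,1\}$, called \emph{tests}, such that elements of $B$ on which all tests agree lie in the same block;
\item[(iii)] some unary $B$-polynomial $q$ has $\psi(q(0))\ne\psi(q(1))$.
\end{enumerate}
\end{lemma}

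\begin{proof}
Relate $a,b\in B$ if $\psi(q(a))=\psi(q(b))$ for all unary $B$-polynomials $q$. This is a proper congruence of $B$. Apply (F2) to a maximal congruence containing it. Its classes are subalgebras by idempotence. Part (iii) holds because $0$ and $1$ lie in different classes.
\end{proof}

\section{Prediction Based on a Dictionary}\label{sec:predict}

A \emph{dictionary} is a family $\G$ of subsets of $X$. For $F:X\to\mathbb R$ let
\[
\|F\|_\G=\inf\Big\{\sum_{G\in\G}|w_G|:\ F=\sum_{G\in\G}w_G\one_G\Big\}.
\]

\begin{theorem}\label{thm:dict}
Let $\Gamma$ be gate-free. Given a satisfiable instance and an integer $d\ge\max\{2,\log|\F_0|\}$, one can compute in expected polynomial time a dictionary $\G$ of size $n^{O(1)}$ such that
\[
\|\one\{f=a\}\|_\G\le(d\log n)^{O(1)}\qquad\text{for all } f\in\F_0,\ a\in[\kappa].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
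There are at most $n^K$ ways to delete at most $K$ constraints. Apply Theorem~\ref{thm:dict} to each resulting instance that is satisfiable. Its labelings lie in $\F_K$, so the bound $d$ is valid. Let $\G$ be the union of the dictionaries, so that $\log|\G|=O((K+1)\log n)$.

For weights $w=(w_{G,a})$ define $u^w(x)\in\mathbb R^\kappa$ by $u^w(x)_a=\sum_Gw_{G,a}\one_G(x)$. For every $f\in\F_K$ there is $w$ with $\|w\|_1\le\beta=(d\log n)^{O(1)}$ such that $u^w(x)$ is the unit vector of $f(x)$ for all $x$. Let $\Pi$ be Euclidean projection onto the probability simplex, and put
\[
\ell(u,y)=1-u_y+\|u-\Pi u\|_2 .
\]
This function is convex and $2$-Lipschitz in $u$. It equals the zero-one loss at unit vectors, and it is at least $1-(\Pi u)_y$.

Run exponentiated gradient on the ball $\|w\|_1\le\beta$ with losses $\ell(u^w(x_t),y_t)$, and draw $\hat y_t$ from $\Pi u^{w_t}(x_t)$. The subgradients have entries bounded by $2$. The standard bound \cite{CL06} gives expected regret $O(\beta\sqrt{T\log(2\kappa|\G|)})$.

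In the evolving model, let $\M$ consist of the row-stochastic matrices $(u^w(x_t))_{t\le T}$ with $\|w\|_1\le\beta$. Optimization over $\M$ is a linear program. By the maximal inequality for sums of random signs, the bound in Proposition~\ref{prop:playout} is again $O(\beta\sqrt{T\log(2\kappa|\G|)})$.
\end{proof}

\section{Building the Dictionary}\label{sec:build}

There are $O(1)$ possible read-outs, and we treat the items of each separately. So let all items have the read-out $\psi:A\to[\kappa]$, where $A=D^r$. A solution $\sigma$ gives a \emph{row} $(\sigma(v_x))_{x\in X}\in A^X$, and we also call items \emph{columns}. The set $R$ of rows is closed under polymorphisms, and $|\psi(R)|\le2^d$. The set $R$ itself may be much larger.

To apply a polynomial to rows, we need its constants to be rows. This holds only locally, which suggests the following definition.

\begin{definition}
A \emph{chart} is a pair $(Y,C)$, with $Y\subseteq X$ and $C$ a subalgebra of $A$, such that for every $c\in C$ some row equals $c$ throughout $Y$. A subset $Z\subseteq Y$ is \emph{deep} if some row equals a constant $a\notin C$ throughout $Z$.
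\end{definition}

In a chart, the restriction $R|_Y$ is closed under $C$-polynomials. Every subset of $Y$ is a chart with the same $C$. A deep subset is a chart with the larger subalgebra generated by $C\cup\{a\}$. Hence one can pass to a deep subset fewer than $|A|$ times in succession, and this bounds the depth of our recursion. Whenever we construct a deep set, we record its value $a$.

The first lemma says that rows which match a target row $h$ on a bounded number of columns suffice to cover all its labels. Its proof, and that of the next lemma, are in the appendix.

\begin{lemma}\label{lem:pins}
Let $h\in R$. For each $S\subseteq X$ with $|S|\le2|A|$, let $f_S$ be an arbitrary row that agrees with $h$ on $S$. Then there are $d^{O(1)}\log(2|X|)$ such sets $S$ with the property that every $x\in X$ satisfies $\psi(f_S(x))=\psi(h(x))$ for at least one of them.
\end{lemma}

For every assignment to at most $4r|A|^2$ variables that extends to a solution, compute one extension using (F3). Call the resulting $n^{O(1)}$ rows \emph{anchors}.

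Apply Lemma~\ref{lem:pins} to pairs of columns, with the algebra $A^2$ and the read-out $\psi\times\psi$. This does not change the number of labelings. For every $h\in R$ we obtain anchors $f_1,\dots,f_s$, with $s\le(d\log n)^{O(1)}$, such that on each pair of columns some $f_i$ has the same two labels as $h$. If all the $f_i$ give two columns equal labels, then so does $h$. Therefore
\begin{equation}\label{eq:function}
\psi(h(x))\ \text{ is a function of }\ \big(\psi(f_1(x)),\dots,\psi(f_s(x))\big).
\end{equation}

It remains to represent arbitrary functions of $s$ anchors. The next lemma, which is the core of the argument, resolves one test for all $s$ anchors at once.

\begin{lemma}\label{lem:cells}
Let $(Y,C)$ be a chart, let $B\subseteq C$ be a subalgebra on which $\psi$ is not constant, and let $p$ be a test of $B$. Let $R'$ be the set of anchors that take no value in $C\setminus B$ on $Y$. In expected polynomial time one can compute $n^{O(1)}$ subsets of $Y$, called \emph{cells}, with the following property. For any $s$ rows of $R'$, the set $Y$ has a partition into $(s+1)(d\log n)^{O(1)}$ cells $Z$, each of which satisfies one of these conditions:
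\begin{itemize}
\item $Z$ is deep;
\item for each of the $s$ rows $f$, the value $p(f(x))$ is constant on $\{x\in Z:f(x)\in B\}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
We prove the following claim by induction on $|A\setminus C|$.

\emph{For every chart $(Y,C)$ one can compute in expected polynomial time a dictionary of size $n^{O(1)}$ in which every function
\[
F(x)=\one_Y(x)\,\phi\big(\psi(f_1(x)),\dots,\psi(f_s(x))\big),
\]
with $s\ge1$ anchors $f_i$ and $\phi:[\kappa]^s\to[-1,1]$, has norm $(sd\log n)^{O(1)}$.}

When $C=A$ there are no nonempty deep sets, and the argument below makes no use of the induction hypothesis.

List the pairs $(B,p)$, where $B\subseteq C$ is a subalgebra on which $\psi$ is not constant and $p$ is a test of $B$. Put larger subalgebras first and keep the tests of each together. These pairs are the \emph{stages}, and there are $O(1)$ of them. Start with the single cell $Y$. At each stage, apply Lemma~\ref{lem:cells} to every cell of the previous stage that is not recorded as deep. This produces $n^{O(1)}$ cells.

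The dictionary consists of all these cells and of the dictionaries given by induction for two kinds of deep sets. These are the deep cells and the sets $Z\cap\{f=a\}$, where $Z$ is a cell, $f$ is an anchor and $a\notin C$.

Now fix $f_1,\dots,f_s$. At stage $(B,p)$, partition each current part that is not deep by Lemma~\ref{lem:cells}, using those $f_i$ that take no value in $C\setminus B$ on that part. We end with $(sd\log n)^{O(1)}$ parts. On a deep part, induction bounds the norm of the restriction of $F$.

Let $Z$ be any other final part, and follow one anchor $f_i$ along the parts that contain $Z$. Consider only those of its values that belong to $C$. Suppose they lie in a subalgebra $B$ before the stages of $B$ begin, as is the case for $B=C$. After these stages all tests of $B$ agree on them, so they lie in one block of $B$. That block is smaller, so its stages, if it has any, come later. Eventually the values lie in a subalgebra on which $\psi$ is constant. Thus there is a label $b_i$ such that
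\[
x\in Z,\quad f_i(x)\in C\quad\Longrightarrow\quad\psi(f_i(x))=b_i .
\]
Put $\phi_0=\phi(b_1,\dots,b_s)$ and
\[
F_i(x)=(F(x)-\phi_0)\,\one\{i\text{ is the first index with }\psi(f_i(x))\ne b_i\}.
\]
On $Z$, the function $F_i$ vanishes wherever $f_i(x)\in C$. Hence
\[
\one_ZF=\phi_0\one_Z+\sum_{i=1}^s\sum_{a\notin C}\one_{Z\cap\{f_i=a\}}F_i .
\]
On $Z$, each $F_i/2$ is a $[-1,1]$-valued function of the labels of the same $s$ anchors. Induction therefore bounds each term of the double sum. This proves the claim.

The level sets $\{f=a\}$ of any one anchor partition $X$ into charts with $C=\{a\}$. Applying the claim to these charts and using \eqref{eq:function} proves the theorem.
\end{proof}

\section{A Flow Relaxation for Many Violations}\label{sec:flow}

For Boolean variables we can make the running time polynomial for every $K$ and obtain the square-root dependence on $d$.

\begin{theorem}\label{thm:bool}
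Let $D=\{0,1\}$, let $\Gamma$ be gate-free, and let the items be plain. Suppose we are given $d,\lambda\ge1$ such that $|\F_j|\le2^{d+\lambda j}$ for all $j\ge0$. For every $K$ there is a forecaster for the evolving model that runs in expected time $(nT)^{O(1)}$, with exponent independent of $K$, and satisfies
\[
\E\,\Reg=O\Big(\sqrt{(d+\lambda K)\,T}\,\log^2(nT)\Big).
\]
\end{theorem}

Up to logarithms, this is what the hypothesis gives for exponential weights over $\F_K$. When $K=0$ we may take $\lambda=n$, and the bound becomes $\tilde O(\sqrt{T\log(2|\F_0|)})$. By Sauer's lemma, $\F_0$ has VC dimension at least $\log|\F_0|/\log(n+1)$. So this bound is optimal up to logarithms for every instance, on its worst item sequence, once $T$ is at least that dimension.

\paragraph{Reduction to a digraph} By Post's classification (see \cite{LT09,CKZ08}), the relations of a gate-free Boolean language are conjunctions of clauses from one of three families:
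\begin{enumerate}
\item[(1)] clauses with at most two literals;
\item[(2)] unit clauses, implications $u\Rightarrow v$, and clauses with only negative literals;
\item[(3)] the mirror image of (2), which is handled by exchanging $0$ and $1$.
\end{enumerate}
Replace the constraints by their clauses and multiply $K$ and $n$ by a constant. The benchmark can only grow, and the hypothesis on $|\F_j|$ is preserved. Compute an assignment $\sigma_0$ that violates $K_0=O(K\sqrt{\log n})$ clauses, using \cite{ACMM05} in case (1) and \cite{KSTW01} in case (2). Set those clauses aside. Identify each assignment with the set of variables on which it differs from $\sigma_0$.

Draw an arc $u\to v$ for each remaining clause that says ``if $u$ is in the set, then so is $v$.'' In case (2), use only the implications whose two variables have the same value under $\sigma_0$. Let $\partial S$ be the number of these arcs that leave $S$. Finally, add a root $o$ with \emph{root arcs} to and from every variable; these do not count in $\partial S$.

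\begin{lemma}\label{lem:tour}
Let $\Delta=1+2d+2\lambda K_0+5\lambda K$, $\Lambda_0=(1+\log n)\Delta$ and $\Lambda_1=3(1+\log n)\lambda$. Let $Z$ be an assignment that violates at most $K$ clauses. Then some convex combination of closed walks, each visiting $o$ and all items in $Z$, sends at most $\Lambda_0$ out of $o$ and at most $\Lambda_1$ along each non-root arc.
\end{lemma}

The proof, in the appendix, turns an obstruction to such walks into too many labelings.

\begin{proof}[Proof of Theorem~\ref{thm:bool}]
Let $\mathcal P$ be the set of $z\in[0,1]^{\V}$ that satisfy two conditions:
\begin{itemize}
\item $\sum_{u\to v}(z_u-z_v)_+\le K$, where the sum is over non-root arcs;
\item some circulation $\varphi$ obeys the two bounds of Lemma~\ref{lem:tour} and, used as arc capacities, supports for each item $x$ separately a flow of value $z_x$ from $o$ to $x$.
\end{itemize}
A linear program of polynomial size describes $\mathcal P$. By Lemma~\ref{lem:tour}, it contains $\one_Z$ for every benchmark assignment $Z$. The label of $x$ is $z_x$ or $1-z_x$, according to $\sigma_0(x)$. By Proposition~\ref{prop:playout}, it suffices to bound $\E\sup_{z\in\mathcal P}\sum_t\epsilon_tz_{x_t}$ for each realization.

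Fix $z\in\mathcal P$. For $\theta\in(0,1)$ let $L_\theta=\{v:z_v>\theta\}$ and $b_\theta=\partial L_\theta$, so that $\int_0^1b_\theta\,d\theta\le K$. Consider the strong components of the subgraph on $L_\theta$ that contain an item. Call one \emph{initial} if it cannot be reached within $L_\theta$ from another.

Each initial component receives at least $\theta$ units of $\varphi$ from outside itself. Decompose $\varphi$ into cycles. A cycle contained in $L_\theta$ stays in one strong component. On any other cycle, each maximal stretch inside $L_\theta$ makes at most one entry into an initial component. The total weight of these stretches is the flow leaving $L_\theta$, which is at most $\Lambda_0+\Lambda_1b_\theta$. So there are at most $(\Lambda_0+\Lambda_1b_\theta)/\theta$ initial components.

Delete the root and the $b_\theta$ arcs leaving $L_\theta$, and choose a vertex in each initial component. The items reachable from the chosen vertices are exactly those in $L_\theta$. Hence $L_\theta\cap X$ is specified by
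\[
k_\theta\le b_\theta+(\Lambda_0+\Lambda_1b_\theta)/\theta
\]
arcs and vertices.

At most $n^{O(k)}$ sets are specified by $k$ arcs and vertices. Let $\Xi$ be the maximum of $|\sum_t\epsilon_t\one_L(x_t)|/\sqrt k$ over all $k\ge1$ and all such sets $L$. Hoeffding's inequality and a union bound give $\E\,\Xi=O(\sqrt{T\log n})$. Since $z=\int_0^1\one_{L_\theta}d\theta$, the Cauchy--Schwarz inequality yields
\[
\sum_t\epsilon_tz_{x_t}\le1+\Xi\int_{1/T}^1\sqrt{k_\theta}\,d\theta
\le1+\Xi\sqrt{\big(\Lambda_0+(\Lambda_1+1)K\big)\ln T}.
\]
Taking expectations proves the theorem.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Languages with a Majority Operation}
A majority polymorphism cannot preserve a gate, so every language that has one is gate-free. This includes 2-SAT and, on any fixed domain, unique-games constraints with lists of allowed values. It also includes ordered values with lists and constraints $\sigma(u)\le\sigma(v)+c$, which are preserved by the median. Theorem~\ref{thm:main} applies to these languages with arbitrary latent variables and arbitrary read-outs of bounded arity. Theorem~\ref{thm:bool} covers directed cuts, signed graphs and 2-SAT with any violation budget. On the other side, Horn clauses of width three define AND, and three-variable linear equations define addition.

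\paragraph{Where the Hierarchy Is Too Weak}
Take the clauses $\neg u\vee\neg v$ on the edges of a graph with $T$ vertices, each presented once. Tulsiani \cite{Tul09} gives graphs for which the independent set problem has integrality gap $T^{1-o(1)}$ after a growing number of Lasserre levels. Their independence number is $T^{o(1)}$, so $\log|\F_0|=T^{o(1)}$, while the relaxed value is $T^{1-o(1)}$. Setting the variables with a negative random sign to zero preserves feasibility, so the Rademacher complexity of the relaxation is $T^{1-o(1)}$. The guarantee of \cite{RS15} at any constant level is therefore $T^{1-o(1)}$, while Theorems~\ref{thm:main} and~\ref{thm:bool} give $T^{1/2+o(1)}$. This benchmark is easy because its members are sparse, a fact that the hierarchy cannot certify. Our forecasters use the size of the benchmark without certifying it.

\paragraph{The Exponent Is Not Universal}
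Take $m$ unconstrained Boolean variables, and use the tuples $S_t$ of Assumption~\ref{ass:prg} as items, with read-out $P$. Then $\log|\F_0|\le m$ and $T=m^s$, and the output of the generator belongs to $\F_0$. Regret $o(T)$ would distinguish this output from uniform bits. Since $s$ is arbitrary, under Assumption~\ref{ass:prg} the exponent of $d\log n$ in Theorem~\ref{thm:main}(a) cannot be an absolute constant.

\section{A Lower Bound}\label{sec:lower}

A gate lets the benchmark correlate with the output of any local generator.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix an integer $s>\max\{1,1/\varepsilon\}$ and take $k,P$ from Assumption~\ref{ass:prg}; necessarily $k\ge2$. We use labels $\pm1$. Given the tuples, introduce variables $u_{j,i}$ for $j\in[k]$ and $i\in[m]$. For each $S_t=(i_1,\dots,i_k)$, chain $k-1$ copies of the gate to obtain a variable $v_t$ with
\[
\pi(v_t)=\pi(u_{1,i_1})\circ\dots\circ\pi(u_{k,i_k}).
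\]
Quantified variables in the definition of the gate become latent variables, and equalities are removed by identifying variables. For $\chi:H\to\{\pm1\}$, let $I_\chi$ be the instance whose $t$-th item is $v_t$ with read-out $\chi\circ\pi$, extended arbitrarily outside $D'$. It has size $O_\varepsilon(T)$ and at most $|H|^{km}\le2^{T^\varepsilon}$ labelings, for large $m$. Every choice of the values $\pi(u_{j,i})$ extends to a solution.

Choose $g\in H$ and a multiplicative map $\omega:H\to\mathbb C$ that sends the identity to $1$ and has $\omega(g)\ne1$. For AND, take $g=0$ and $\omega(a)=a$. For a group, take a nontrivial character. For $J\subseteq[k]$ define
\[
\phi_{J,\chi}(a)=\chi\big(g^{\sum_{j\in J}a_j}\big),\qquad a\in\{0,1\}^k,
\]
with powers taken in $H$. For every seed $z$, the sequence $(\phi_{J,\chi}(z_{S_t}))_t$ is a labeling of $I_\chi$. To see this, let $\pi(u_{j,i})$ be $g$ when $j\in J$ and $z_i=1$, and the identity otherwise.

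The functions $\chi$ span all functions on $H$, including $\omega$. Hence the span of the $\phi_{J,\chi}$ contains the products $\prod_{j\in J}(1+(\omega(g)-1)a_j)$, and these span all functions on $\{0,1\}^k$. Write $(-1)^P=\sum c_{J,\chi}\phi_{J,\chi}$ and put $\gamma=1/(4\sum|c_{J,\chi}|)$. If $y_t=(-1)^{P(z_{S_t})}$, then
\[
1=\sum_{J,\chi}c_{J,\chi}\,\frac1T\sum_ty_t\,\phi_{J,\chi}(z_{S_t}).
\]
So one of the correlations has absolute value at least $4\gamma$. After replacing $\chi$ by $-\chi$ if needed, some labeling of some $I_\chi$ makes at most $(1/2-2\gamma)T$ mistakes.

Suppose a polynomial-time forecaster has expected regret at most $\gamma T$. Run it $m$ times on each $I_\chi$ with the challenge bits as labels. Accept if some run makes at most $(1-\gamma)T/2$ mistakes. On the output of the generator, Markov's inequality shows that each run with the right $\chi$ does so with probability at least $\gamma$. We therefore accept with probability $1-o(1)$. On uniform bits, the number of mistakes in each run is $\mathrm{Bin}(T,1/2)$, and we accept with probability $o(1)$. This contradicts Assumption~\ref{ass:prg}.
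\end{proof}

If $D=\{0,1\}$, then $\chi\circ\pi$ is the value of the variable, its negation, or a constant. We can negate the labels in the second case and predict the constant in the third. So the lower bound holds for plain items, and it applies to every Boolean language not covered by Theorem~\ref{thm:bool}.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pins}}]
By greedy covering, it suffices to show that for every nonempty $Y_0\subseteq X$, some $f_S$ has the labels of $h$ on a $d^{-O(1)}$ fraction of $Y_0$. Put
\[
a=|A|,\qquad k=2a,\qquad m=(4d)^a,\qquad \eta=\frac1{2a(m+1)^{k+1}} .
\]
Let $b$ be the most frequent value of $h$ on $Y_0$. Start with the chart $Y=Y_0\cap\{h=b\}$, $C=\{b\}$. As long as some row takes one value outside $C$ on at least $\eta|Y|$ columns of $Y$, pass to this deep set and enlarge $C$. At the end, $|Y|\ge\eta^a|Y_0|/a$. We claim that some $f_S$ has the label $\psi(b)$ on at least $\eta|Y|$ columns of $Y$.

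Suppose not. Draw $z_1,\dots,z_m$ independently and uniformly from $Y$. For $J\subseteq[m]$ with $|J|\le k$, write $f_J$ for the row attached to $\{z_j:j\in J\}$. For $i\notin J$, the probability that $f_J(z_i)$ lies outside $C$ or has the label $\psi(b)$ is at most $a\eta$. By a union bound, there is a choice of the $z_i$ such that for all $J$ and $i$,
\begin{equation}\label{eq:exact}
f_J(z_i)\in C,\qquad\text{and}\qquad\psi(f_J(z_i))=\psi(b)\iff i\in J .
\end{equation}
These $z_i$ are distinct, and we identify $z_i$ with $i$.

We maintain disjoint sets $W,P\subseteq[m]$ and a subalgebra $B$ with $b\in B\subseteq C$, such that every $f_J$ with $J\supseteq P$ maps $W$ into $B$. Initially $W=[m]$, $P=\emptyset$ and $B=C$.

If $\psi$ is not constant on $B$, apply Lemma~\ref{lem:tests} and let $L=R|_W\cap\{0,1\}^W$. This set contains both constant vectors and is closed under $\wedge$ and $\vee$. By part (iii), the map $\psi\circ q$ embeds $L$ in $\psi(R)|_W$, so $|L|\le2^d$. Write $i\preceq j$ if $g(i)\le g(j)$ for all $g\in L$. The indicator of every up-set of this quasi-order is a join of meets of members of $L$, and so lies in $L$. Hence antichains have at most $d$ elements. By Dilworth's theorem there is a chain $W'$ with at least $|W|/d$ elements. Let $u,v$ be its ends.

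For $J\supseteq P\cup\{u,v\}$ and any test $p$, the vector $p(f_J)|_W$ lies in $L$ and equals $p(b)$ at $u$ and $v$. It therefore equals $p(b)$ throughout $W'$. Thus $f_J$ maps $W'$ into the block of $b$. Replace $B$ by this block, $W$ by $W'\setminus\{u,v\}$, and $P$ by $P\cup\{u,v\}$.

There are at most $a-1$ such steps, and each divides $|W|$ by at most $4d$. At the end $W$ is nonempty, $|P|\le k$, and $\psi$ is constant on $B$. Then $f_P$ has the label $\psi(b)$ on $W$, contradicting \eqref{eq:exact}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cells}}]
We may assume that $R'$ is nonempty. If all its values on $Y$ lay in $B$, the previous proof would split $Y$ into $d$ chains on which every $p(f)$ is monotone. The difficulty comes from values outside $C$. We classify these values, and then sample rows at a rate at which a typical column meets just one of them.

\medskip\noindent\emph{Step 1: clean values and holes.}
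For $u,v\in A$ write $u\approx v$ if $\psi(q(u))=\psi(q(v))$ for every unary $C$-polynomial $q$. Unary $C$-polynomials preserve $\approx$, so its restriction to $C$ is a congruence. The elements $0,1\in B$ from Lemma~\ref{lem:tests} satisfy $0\not\approx1$. The coordinatewise $\approx$-class of $g\in R|_Y$ is determined by the labelings $\psi(q(g))\in\psi(R)|_Y$. Consequently,
\begin{equation}\label{eq:classes}
R|_Y\text{ has at most }2^\delta\text{ classes under }\approx,\qquad\text{where }\delta=|A|^{|A|}d .
\end{equation}

Call a unary $C$-polynomial $q$ \emph{faithful} if $q(0)\approx0$ and $q(1)\approx1$. Among faithful $e$ with $e\circ e=e$, choose one whose range $U=e(A)$ is smallest. Let $q$ be faithful with $q(A)\subseteq U$. Some positive power of $q$ is equal to its own square. By minimality its range is $U$, so it is the identity on $U$. It follows that
\begin{equation}\label{eq:perm}
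q\text{ permutes }U,\text{ preserves both }\approx\text{ and }\not\approx\text{ on }U,\text{ and maps }U\setminus C\text{ into itself.}
\end{equation}
Note that $e(0)\approx0$ and $e(1)\approx1$ lie in $U$. So for $u\in U$ and $b\in\{0,1\}$, we have $q(u)\approx b$ exactly when $u\approx b$.

A value $u\in U$ is \emph{clean} if $u\in C$ and $u\approx b$ for some $b\in\{0,1\}$, which we call its \emph{bit}. Every other value in $U$ is a \emph{hole}. For $f\in R'$ put $g_f=e(p(f))\in R|_Y$. If $f(x)\in B$, then $g_f(x)$ is clean with bit $p(f(x))$. Holes of $g_f$ therefore occur only where $f(x)\notin C$. In particular, a set on which one $g_f$ has only holes splits into at most $|A|$ deep sets.

There are three kinds of holes $u$.
\begin{itemize}
\item \emph{Invisible}: $u\approx b$ for some $b\in\{0,1\}$, which we again call its bit. Then $u\notin C$.
\item \emph{Exposed}: some unary $C$-polynomial $q$ with values in $U$ has $q(0)$ and $q(1)$ clean with the same bit $b$, but $q(u)\not\approx b$. An invisible hole cannot be exposed.
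\item \emph{Intermediate}: all other holes.
\end{itemize}

Let $\Phi$ be a formula in $\wedge,\vee,0,1$, and let $g_1,\dots,g_t\in R|_Y$ have values in $U$. Put $\hat\Phi=e(\Phi(g_1,\dots,g_t))\in R|_Y$. We will use the following \emph{evaluation rule}.

At a column where all entries are clean, $\hat\Phi$ is clean, and its bit is the Boolean value of $\Phi$. Next consider a column with one entry $u$ and all other entries clean. Fixing the other entries gives $\hat\Phi=q(u)$ for a unary $C$-polynomial $q$ with values in $U$. Here $q(0)$ and $q(1)$ are clean, and their bits are the Boolean values of $\Phi$ when $u$ is replaced by $0$ and by $1$. If these bits differ, then $q$ is faithful by monotonicity, and \eqref{eq:perm} applies.

\medskip\noindent\emph{Step 2: removing exposed holes.}
Fix an exposed hole $u$, witnessed by $q$ and $b$. Assume $b=0$; for $b=1$, exchange $\vee$ with $\wedge$ and $0$ with $1$. Let $Y_u$ be the set of columns $x$ at which some $g_f$ equals $u$, and choose one such vector $g^x$ for each. Draw an arc from $x$ to $y$ if $g^x(y)$ is a hole.

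Suppose $x_1,\dots,x_m\in Y_u$ have no arcs between them. Then $q(g^{x_j})$ is clean with bit $0$ at $x_i$ for $i\ne j$, and is not equivalent to $0$ at $x_j$. Apply the formula $\Phi_J=\bigvee_{j\in J}$ to these vectors. By the evaluation rule and \eqref{eq:perm}, $\hat\Phi_J(x_i)\approx0$ exactly when $i\notin J$. This gives $2^m$ classes, so $m\le\delta$ by \eqref{eq:classes}.

By Tur\'an's theorem, every nonempty $W\subseteq Y_u$ therefore contains a column with arcs to at least $|W|/(2\delta)$ columns of $W$, counting itself. A greedy choice covers $Y_u$ by the holes of $O(\delta\log n)$ vectors $g_f$. Doing this for every exposed $u$ partitions $\bigcup_uY_u$ into $O(\delta\log n)$ deep sets, which we declare to be cells. On the remaining set $Y_1$, no $g_f$ has an exposed hole.

\medskip\noindent\emph{Step 3: counting columns with at most one hole.}
Fix a list $g_1,\dots,g_t$ of vectors $g_f$, with repetitions allowed. To each column of $Y_1$ with at most one hole in the list, attach a \emph{face} of the cube $\{0,1\}^t$. If it has no hole or an invisible hole, its face is the vertex given by the bits of its entries. If it has an intermediate hole, its face is the edge obtained by replacing the hole by $0$ and by $1$. Let $E$ be the set of vertices of all these faces.

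The $\approx$-class of $\hat\Phi$ determines the Boolean function $\Phi$ on $E$. Indeed, at a column whose face is a vertex $w$, we have $\hat\Phi\approx\Phi(w)$. Consider a column whose face is an edge. If $\Phi$ equals $b$ at both ends, then $\hat\Phi\approx b$, because the hole is not exposed. Otherwise $\Phi$ is $0$ at the lower end and $1$ at the upper end, and by \eqref{eq:perm}, $\hat\Phi$ is equivalent to neither $0$ nor $1$.

Monotone formulas take all possible values on an antichain. So \eqref{eq:classes} shows that antichains of $E$ have at most $\delta$ elements. Hence $E$ is a union of $\delta$ chains, $|E|\le\delta(t+1)$, and each point of $E$ has at most $\delta$ upper neighbors in $E$. Counting faces by their lowest vertex gives
\begin{equation}\label{eq:faces}
\#\{\text{vertices and edges in }E\}\le4\delta^2t,\qquad
\#\{\text{edges and squares in }E\}\le\delta^3(t+1).
\end{equation}

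\medskip\noindent\emph{Step 4: an ordering that is good on average.}
An \emph{arrangement} is an ordered partition of $Y_1$ into \emph{packets}, each of which is a single column or a union of at most $|A|$ deep sets. A row $f\in R'$ \emph{crosses} a set if $g_f$ has clean entries with both bits on it. The \emph{cost} of $f$ is the least number of intervals into which the sequence of packets can be cut so that each interval is a single packet or is not crossed by $f$. The cost is at most $n$ and can be computed greedily.

Let $\mu$ be a distribution on $R'$ with all masses at least $1/(2|R'|)$. We construct an arrangement whose $\mu$-average cost is at most $Q=O(\delta^3\log^3n)$. Let $\tau(x)$ be the probability under $\mu$ that $g_f(x)$ is a hole.

Columns with $\tau(x)=0$ become singleton packets. Apply Step 3 to the list of all $g_f$, and order these columns along $\delta$ chains. They contribute at most $2\delta$ to the cost of any row.

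Group the other columns by the power of two $t$ for which $1/2<t\tau(x)\le1$. There are $O(\log n)$ groups, and $t\le2|R'|$. Each group is processed in rounds. In a round, draw $g_1,\dots,g_t$ independently according to $\mu$, and place those remaining columns of the group that have exactly one hole in this list. A column is placed with probability $t\tau(1-\tau)^{t-1}\ge1/6$, so the expected number of rounds is $O(\log n)$.

Two columns placed in a round go into the same packet if they have the same face and, when their holes are invisible, the same bit for the hole. By \eqref{eq:faces}, there are at most $8\delta^2t$ packets. We check that they are allowed. If the face is an edge, one $g_i$ has a hole throughout the packet. If the face is a vertex $w$ and the holes have bit $0$, take $\Phi=\bigvee_{i:w_i=0}$. At each column of the packet, the evaluation rule gives $\hat\Phi=q(u)$ with $q$ faithful and $u\notin C$. By \eqref{eq:perm}, $\hat\Phi$ takes only values outside $C$ on the packet, and its level sets there are deep. For holes with bit $1$, take $\Phi=\bigwedge_{i:w_i=1}$.

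Order the packets of the round by the lowest vertices of their faces, running along the $\delta$ chains of $E$ one after another. Choose a representative column in each packet. Let $g=g_f$ be a fresh draw from $\mu$, and regard each of its entries as one of three symbols: clean $0$, clean $1$, or hole. We cut the sequence
\begin{enumerate}
\item[(a)] on both sides of each packet whose representative is a hole of $g$;
\item[(b)] on both sides of each packet that $f$ crosses;
\item[(c)] between consecutive packets whose representatives have different symbols.
\end{enumerate}
Each resulting interval is a single packet or is not crossed. We bound the expected number of cuts of each kind.

For (a), the expected number of such packets is at most $8\delta^2t\cdot(1/t)=8\delta^2$.

For (b), apply Step 3 to the list $g_1,\dots,g_t,g$, obtaining $E'\subseteq\{0,1\}^{t+1}$. A crossed packet with face $F$ contains columns whose new faces are $F\times\{0\}$ and $F\times\{1\}$. Together they form an edge or a square of $E'$ that uses the last direction. Each such edge or square comes from at most two packets. By \eqref{eq:faces}, $E'$ has at most $\delta^3(t+2)$ edges and squares, and each uses at most two directions. The $t+1$ draws are exchangeable, so the expected number of crossed packets is at most $4\delta^3(t+2)/(t+1)\le6\delta^3$.

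For (c), let $\rho(x,y)$ be the probability that $g$ has different symbols at $x$ and $y$. Let $N(x,y)$ count the vectors among $g_1,\dots,g_t$ that do. The Hamming distances between consecutive lowest vertices sum to at most $2\delta t$. Each representative differs from its lowest vertex in one position. So the sum of $N$ over consecutive representatives is at most $2\delta t+16\delta^2t$. By the Chernoff bound, with probability at least $1-1/n$,
\[
t\rho(x,y)\le2N(x,y)+24\ln n\qquad\text{for all columns }x,y .
\]
On this event, the sum of $\rho$ over consecutive representatives is $O(\delta^2\log n)$. The complementary event contributes at most $1$ to the expectation.

Conditionally on earlier rounds, a round thus adds $O(\delta^3\log n)$ to the expected cost. Concatenating all rounds of all groups gives expected $\mu$-average cost at most $Q/2$, for a suitable $Q=O(\delta^3\log^3n)$. We repeat the construction until the average cost is at most $Q$. This takes at most two attempts in expectation.

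\medskip\noindent\emph{Step 5: from a typical row to any $s$ rows.}
Give every $f\in R'$ weight $1$, and repeat the following $M=n\lceil\log(2|R'|)\rceil$ times. Let $\mu$ be the average of the normalized weights and the uniform distribution. Build an arrangement by Step 4, and multiply the weight of each $f$ by $1+\mathrm{cost}(f)/n$.

The total weight grows by a factor of at most $1+2Q/n$ each time. Since $1+z\ge2^z$ on $[0,1]$, the total cost $c_f$ of a row over the $M$ arrangements satisfies
\[
2^{c_f/n}\le|R'|\exp(2QM/n).
\]
Hence $c_f/M\le1+3Q$. For any $s$ rows, one of the arrangements therefore has combined cost at most $s(1+3Q)$.

In that arrangement, take the common refinement of the $s$ optimal partitions into intervals. Each part is either crossed by none of the $s$ rows, or is a packet that splits into at most $|A|$ deep sets. On a part that $f$ does not cross, $p(f(x))$ is constant wherever $f(x)\in B$. The lemma follows by taking as cells the deep sets from Step 2, all intervals of the $M$ arrangements, and the deep pieces of their packets.
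\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tour}}]
We first bound the entropy of random subsets of $Z$. Note that $\partial Z\le K$.

In case (1), every remaining clause that is not an arc says that one or two given variables are not all in the set. So any $S\subseteq Z$ violates at most $K_0+K+\partial S$ of the original clauses.

In case (2), let $V_b=\sigma_0^{-1}(b)$; no arc joins $V_0$ to $V_1$. For $S\subseteq Z\cap V_0$, consider the assignment $S\cup(Z\cap V_1)$. As a Boolean vector it lies below the assignment $Z$ and agrees with it on $V_1$. For $S\subseteq Z\cap V_1$, consider the assignment $S$, which lies below $\sigma_0$. All remaining positive unit clauses are on $V_1$, and no remaining implication leads from $V_1$ to $V_0$. Hence, for both assignments, each remaining clause that is violated is an arc leaving $S$ or is violated by $Z$. Both violate at most $K_0+K+\partial S$ original clauses.

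In either case, treating $V_0$ and $V_1$ separately if necessary,
\[
\#\{S\cap X:\ S\subseteq Z,\ \partial S\le j\}\le2^{2(d+\lambda(K_0+K+j))}.
\]
Let $\partial_ZS$ count the arcs from $S$ to $Z\setminus S$, so that $\partial S\le K+\partial_ZS$. A nonnegative integer random variable has Shannon entropy at most one plus its mean. Conditioning on $\partial S$, we find that every random $S\subseteq Z$ satisfies
\begin{equation}\label{eq:entropy}
\mathrm{Ent}(S\cap X)\le\Delta+3\lambda\,\E\,\partial_ZS .
\end{equation}

Give the non-root arcs arbitrary lengths $\ell\ge0$, with sum $|\ell|$. Give length $1$ to the arcs leaving $o$ and length $0$ to those entering it. Let $\mathrm{dist}$ be the distance in the subgraph on $Z$. For $P\subseteq Z\cap X$ and $i,j\in P$, put $c(i,j)=\min\{1,\mathrm{dist}(i,j)\}$ if $i\ne j$, and $c(i,i)=1$. We claim that some permutation of $P$ has total cost at most $\Delta+3\lambda|\ell|$.

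By duality for the assignment problem, the least cost equals $\sum_{i\in P}(a_i-b_i)$ for some numbers that satisfy $a_i-b_j\le c(i,j)$ for all $i,j$. Let $P^+=\{i:a_i>b_i\}$, which we may assume nonempty. For $i\in P^+$, let $w_i$ be $a_i$ or $b_i$, independently and with equal probability. Define
\[
h(v)=\max_{i\in P^+}\big(w_i-\mathrm{dist}(i,v)\big),\qquad S_\theta=\{v\in Z:h(v)>\theta\}.
\]
The dual constraints give $h(j)=w_j$ for $j\in P^+$. Thus $S_\theta\cap X$ reveals $w_j$ whenever $b_j<\theta<a_j$, and \eqref{eq:entropy} gives
\[
\#\{j\in P^+:b_j<\theta<a_j\}\le\Delta+3\lambda\,\E\,\partial_ZS_\theta .
\]
Along an arc inside $Z$, the function $h$ drops by at most the length of the arc. Hence $\int\partial_ZS_\theta\,d\theta\le|\ell|$. Since $a_i-b_j\le1$ for all $i,j$, the intervals $(b_j,a_j)$ lie in a common interval of length one. Integrating over it proves the claim.

We now use the repeated cycle covers of \cite{FGM82}. Start with $P=Z\cap X$ and take a cheapest permutation. Realize each link by a path in $Z$ or by a detour through $o$; a fixed point is always a detour. Keep one point from each cycle with at least two points, and repeat. After at most $1+\log n$ rounds, $P$ is empty. The union of all the walks is balanced and connected to $o$. It is therefore a closed walk through $o$ and $Z\cap X$, of length at most $\Lambda_0+\Lambda_1|\ell|$.

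Finally, suppose that no convex combination of such walks obeyed the stated bounds. By separation, there would be a price $\ell_0\ge0$ for leaving $o$ and lengths $\ell\ge0$ under which every such walk costs more than $\ell_0\Lambda_0+\Lambda_1|\ell|$. If $\ell_0=0$, a walk using only root arcs contradicts this. If $\ell_0>0$, rescale to $\ell_0=1$ and use the walk just constructed.
\end{proof}

\end{document}
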